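\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage{nameref,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\begin{flushleft}
{\Large\textbf{Belief propagation on a re-encoded formula can match any estimator}}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}
A constraint has many CNF encodings, and belief propagation can be badly wrong on the clauses of an
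encoding while it is accurate on the problem they encode. We ask how accurate it can be on the best
encoding of polynomial size. We prove that it can be as accurate as any efficient algorithm. For
every polynomial-time estimator of conditional marginals, a formula can be re-encoded in randomised
polynomial time so that decimation guided by plain, undamped belief propagation has at most the
Kullback--Leibler cost of that estimator, plus any inverse polynomial. We also characterise the
constraints with polynomial-size encodings on which belief propagation is accurate in all external
fields of polynomial strength. They are those whose weighted number of solutions can be approximated
by polynomial-size circuits. AllDifferent is one of them, although no polynomial-size encoding lets
unit propagation enforce its domain consistency. The size must grow with the field: for ``at most
one of three'', a fixed point that is accurate in a field of strength $B$ needs at least $B/6$
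literals.

\section*{Introduction}\label{sec:intro}

A timetabling problem reaches a SAT-based tool through an encoding. Constraints such as ``at most
three events in this slot'' become clauses over the variables of the problem and over auxiliary
ones~\cite{Sin05}, and the choice of clauses decides what the tool can infer. For unit propagation,
the limits of this choice are known. Bessiere, Katsirelos, Narodytska and Walsh~\cite{BKNW09} proved
that a propagator can be reproduced by unit propagation on polynomially many clauses exactly when it
has monotone circuits of polynomial size. With Razborov's lower bound~\cite{Raz85}, this excludes
domain consistency for AllDifferent.

Sampling and counting need probabilities, and belief propagation is a common source of
them~\cite{MRS07,KSS08}. Dias~\cite{Dia26} studies a trial that draws the variables in a random
order from estimated conditional marginals. It succeeds with probability at least $2^{-K}$, where
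the cost $K$ adds up the Kullback--Leibler errors of the estimates. In his experiments on generated
timetables, $K$ is between $3.6$ and $8.4$ bits when belief propagation runs on the clauses, and at
most about one bit when it runs on the events and slots. He traces the gap to loops through the
auxiliary variables, and responds by changing the estimator.

This paper keeps the estimator and changes the clauses. Is there an encoding on which belief
propagation does as well as it does on the problem? More generally, what takes the place of monotone
circuits in the theorem of~\cite{BKNW09} when unit propagation is replaced by belief propagation? The
answer is general Boolean circuits: up to polynomial factors, nothing is lost by insisting on belief
propagation over clauses.

We know of no earlier study of this question. Belief propagation is exact on acyclic formulas, but
encodings of bounded width exist only for constraints of low communication complexity~\cite{MW20}.
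On a fixed graph with loops, some marginals cannot be reached by belief propagation for any choice of
parameters~\cite{PAM11}. Guided decimation provably fails on random $k$-SAT for large $k$, well below
the satisfiability threshold~\cite{Coj17}, but that theorem concerns the formula as given.

The main obstacle is that messages travel in both directions. Fixed points of belief propagation are
stationary points of the Bethe free energy~\cite{YFW05}, so a subformula that reads a variable also
acts on it, and undamped feedback tends to oscillate. Symmetric networks are known to simulate
circuits on Boolean inputs, at their local optima~\cite{SY91} or from a prepared initial
state~\cite{SO03}. Here the inputs are real numbers, and they are the same beliefs that the circuit
has to correct. We first use binary clauses as delay lines, so that belief propagation follows a
discrete form of the dynamics of Hopfield~\cite{Hop84} for a polynomial of our choice. We then
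compile a circuit into a quadratic polynomial whose hidden variables have no spurious stationary
points. This step borrows shifted grids~\cite{HM85}, the extension of Boolean gates by minimum and
negation~\cite{Kle52}, quadratic penalties whose multipliers perform
back-propagation~\cite{LeC88,CW14}, and the passage from Fourier series to sigmoids~\cite{Bar93}.

Our contributions are theoretical.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Any estimator as belief propagation} (Theorem~\ref{thm:universal} and
Corollary~\ref{cor:cost}). Every polynomial-time trial is matched, within an additive $\epsilon$ in
$K$, by belief propagation on an encoding of size polynomial in the formula and in $1/\epsilon$. As
in~\cite{Dia26}, each solution has one extension to the auxiliary variables, and unit propagation
finds it.
\item \emph{Which constraints have accurate encodings} (Theorem~\ref{thm:fields}). Polynomial-size
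encodings that are accurate in all external fields of polynomial strength exist if and only if
weighted counting can be approximated by polynomial-size circuits. This holds for AllDifferent
(Corollary~\ref{cor:alldiff}).
\item \emph{No encoding serves all fields} (Theorem~\ref{thm:lower}). Already for ``at most one of
three'', an accurate fixed point needs a number of literals at least linear in the field.
\end{enumerate}

The polynomials in (T1) and (T2) have large degree, and we do not propose these encodings for
practical use. The order in which messages are updated is part of the encoding, and the messages
start from $1/2$. Only the beliefs of the original variables are accurate, so only those variables
are decided, as in the timetabling experiments of~\cite{Dia26}.

Section~``\nameref{sec:defs}'' gives the definitions. Sections~``\nameref{sec:clauses}''
and~``\nameref{sec:circuits}'' contain the two halves of the construction.
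Section~``\nameref{sec:universal}'' proves (T1), and Section~``\nameref{sec:fields}'' proves (T2)
and (T3).

\section*{Encodings and belief propagation}\label{sec:defs}

Let $F$ be a satisfiable CNF formula on a set $V$ of $n$ \emph{primary} variables, with solution set
$\Sol(F)$. The size $|F|$ is the number of occurrences of literals, and no clause repeats a
variable. We write $\sig(s)=1/(1+e^{-s})$, $\logit$ for its inverse, and $H$ for the binary entropy
in nats. Applied to a vector, $H$ is summed over the coordinates.

\begin{definition}[Encoding]
An \emph{encoding} of $F$ is a CNF formula $E$ on $V$ and some \emph{auxiliary} variables, together
with an order of all its variables, such that restriction to $V$ is a bijection from $\Sol(E)$ to
$\Sol(F)$. It is \emph{propagating} if, from every total assignment of $V$, unit propagation sets
all auxiliary variables or finds a conflict.
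\end{definition}

We use the belief propagation of~\cite[Algorithm~2]{Dia26}, and allow an \emph{external field}
$h_v\in\mathbb{R}$ on each primary variable. The field is $0$ on auxiliary variables. A clause is
\emph{active} if the current partial assignment does not satisfy it. The message $u_{v\to a}$ stands
for the probability that the literal of $v$ in the active clause $a$ is false, and it equals $1$ if
$v$ is set. For a free variable $v$ and $x\in\{0,1\}$, put
\[
 \zeta_{a\to v}=\prod_{w\in a,\ w\ne v}u_{w\to a},\qquad
 W_v(x)=e^{h_vx}\prod_{a}(1-\zeta_{a\to v}),
\]
where the last product is over the active clauses in which $v=x$ makes the literal of $v$ false. The
\emph{belief} of $v$ is $W_v(1)/(W_v(0)+W_v(1))$. To \emph{update} $v$ is to replace each
$u_{v\to a}$ by the belief that its literal in $a$ is false, computed without the factor of $a$
(and by $1/2$ if both weights vanish). A \emph{sweep} updates the free variables one after another,
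in the order of the encoding. A fixed point of all updates is \emph{proper} if $W_v(0)+W_v(1)>0$ for
every $v$, so that all beliefs are defined.

A \emph{trial} $T$, in the sense of~\cite{Dia26}, visits $V$ in a uniformly random order $\pi$. It
may set variables whose values are implied by $F$ and the earlier choices. It draws each other
variable $v$ from a law $\hat\mu_v$, computed in polynomial time from $F$, $\pi$, a random seed and
the history. Let $\sigma$ be uniform on $\Sol(F)$, and let $\mu_v$ be the law of $\sigma_v$ given
the values that precede it in $\pi$. The \emph{cost} of $T$ is
\[
 K_T(F)=\mathbb{E}\sum_{v\in V}\KL(\mu_v\,\|\,\hat\mu_v)
\]
in bits, along the run whose draws follow $\sigma$. An implied variable has a point mass as
$\hat\mu_v$ and contributes $0$. The trial finds a solution with probability at least
$2^{-K_T(F)}$~\cite[Theorem~3]{Dia26}.

\begin{definition}[Belief-propagation trial]
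Let $E$ be a propagating encoding and $R$ an integer. Start from $u\equiv1/2$, with no fields. While
a primary variable is free, run $R$ sweeps from the current messages, draw a uniformly random free
primary variable from its belief, and apply unit propagation. The cost of this trial is
$K_{\mathrm{BP}}(E,R)$.
\end{definition}

This is Algorithm~3 of~\cite{Dia26} on the primary variables, with tolerance $0$ and no clipping.
Below, a quantity is called \emph{polynomial} if it is at most a fixed polynomial in the size of the
given data and in the inverse of the accuracy required.

\section*{Clauses that climb a polynomial}\label{sec:clauses}

Let $X\supseteq V$ be a set of \emph{main} variables, and let $\Psi$ be a polynomial on $[0,1]^X$.
Write $p(v)=p_v$ and $p(\neg v)=1-p_v$. We take $\Psi$ in the form
\[
 \Psi(p)=\text{constant}+\sum_m\alpha_m\prod_{j=1}^{k_m}p(\ell_{m,j}),\qquad \alpha_m>0,
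\]
where the $\ell_{m,j}$ are literals, not necessarily distinct. Negative coefficients are removed by
the identity $1-\prod_j s_j=\sum_j(1-s_j)\prod_{i<j}s_i$. The \emph{size} of $\Psi$ is
$A=|X|+\sum_m(1+\alpha_m)k_m^2$. On the cube, $|\partial_v\Psi|\le A$ and
$\sum_w|\partial_v\partial_w\Psi|\le A$.

The construction has three more parameters: a non-empty set $D\subseteq X$, an integer
$\Lambda\ge3$, and a step $\gamma$, which is a small power of $1/2$. Put $\kappa=\gamma^3$.

\emph{The gadgets.} A \emph{pendant} on a literal $\ell$ is a clause $\ell\vee\neg c$ with a new
variable $c$. When $c$ sends $1/2$, the pendant doubles the odds of $\ell$. The \emph{gadget} of
length $L$ for a monomial with literals $\ell_1,\dots,\ell_k$ has a \emph{centre} $z$ and $k$
\emph{legs}. Leg $j$ has new variables $b_{j,1},\dots,b_{j,L}$ and, with $b_{j,0}=\ell_j$, the
clauses
\[
 b_{j,i-1}\vee\neg b_{j,i}\quad(1\le i\le L),\qquad b_{j,L}\vee\neg z,
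\]
and one pendant on each of $\neg b_{j,0},\dots,\neg b_{j,L-1}$. There are also $kL$ pendants on $z$
and $\log_2(1/\kappa)$ pendants on $\neg z$. For each monomial $m$ and each $L\ge\log_2(1/\kappa)$
we take
\[
 \bigl\lfloor\alpha_m\gamma(1-\gamma)^L/\kappa\bigr\rfloor
\]
gadgets of length $L$. Different gadgets share only main variables. There are none with
$L>\gamma^{-1}\ln(A/\gamma^2)$.

\emph{The switch.} With $M'=10\Lambda M+1$ and new variables $g$, $d_v$ and $e_{\ell,i}$, add the
clauses
\begin{align}
 &\ell\vee\neg e_{\ell,i} &&(v\in D,\ \ell\in\{v,\neg v\},\ 1\le i\le M'),\label{c:short}\\
 &\neg d_v\vee e_{\ell,1}\vee\dots\vee e_{\ell,M'} &&(v\in D,\ \ell\in\{v,\neg v\}),\label{c:long}\\
 &\neg g\vee\textstyle\bigvee_{v\in D}d_v,\label{c:top}\\
 &g\vee C &&(C\text{ a clause of }F),\label{c:F}\\
 &g\vee\neg w &&(w\notin V\cup\{g\}).\label{c:aux}
\end{align}
In~\eqref{c:aux}, $w$ ranges over all the auxiliary variables other than $g$ introduced so far, and
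over $M$ more that occur nowhere else. Call the whole formula $E$, and take $M$ least with
$|E|^2\,2^{-M}\le\kappa^2$. Then $|E|$ is polynomial in $|F|$, $A$, $\Lambda$ and $1/\gamma$. The
order is $g$, the main variables, the $b_{j,i}$ by increasing $i$, the centres, and then the rest.

The variable $g$ is false in every solution, but belief propagation will take it to be true. So the
solutions are determined by $F$, and the beliefs by the gadgets.

\begin{lemma}[Solutions and propagation]\label{lem:sol}
$E$ is an encoding of $F$, and it is propagating if $D=V$. If some primary variables are set and a
variable of $D$ is still free, unit propagation finds no conflict and sets no main variable.
\end{lemma}

\begin{proof}
Once $v\in D$ has a value, one of its literals is false, and unit propagation
on~\eqref{c:short} and~\eqref{c:long} gives $d_v=0$. Once all of $D$ has values, \eqref{c:top} gives
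$g=0$. Then~\eqref{c:aux} sets every auxiliary variable to $0$, and~\eqref{c:F} becomes $F$.
Conversely, a solution of $F$ extended by zeros satisfies $E$, because every clause
outside~\eqref{c:F} contains a negated auxiliary variable.

While a variable of $D$ is free, the propagations are the following. A false literal $\ell$ sets to
$0$ the legs that start at it, their centres, and any $e_{\ell,i}$ and $d_v$ that belong to it. A
pendant on a false literal sets its new variable to $0$. If a clause of $F$ is falsified, then $g$
is set to $1$, and so is $d_v$ if $v$ is the only free variable of $D$. After these steps no clause
is unit or falsified.
\end{proof}

A \emph{run} starts from $u\equiv1/2$, with fixed fields, and performs sweeps $t=1,2,\dots$. Between
sweeps, primary variables may be set and unit propagation applied, provided a variable of $D$ stays
free. Let $p_{t,v}$ be the belief of $v\in X$ when it is updated in sweep $t$, or its value if it is
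set. The run is \emph{safe} as long as every update of a variable of $D$ has found the odds of its
belief in $[1/\Lambda,\Lambda]$.

\begin{lemma}[The switch is almost invisible]\label{lem:switch}
Let $\nu=6\cdot2^{-M}$. In a safe run, from the first update of $g$ on, the clauses
\eqref{c:short}--\eqref{c:aux} together change the log-odds of a main variable by $O(|E|\nu)$, and
those of any other variable of a gadget by $O(\nu)$.
\end{lemma}

\begin{proof}
We show that the messages from free variables to active clauses satisfy the following bounds, for
every free $v\in D$ and $\ell\in\{v,\neg v\}$.
\begin{enumerate}[label=(\roman*),nosep]
\item $g$ sends at most $\nu$ to~\eqref{c:F} and~\eqref{c:aux}.
\item $v$ sends at most $1-1/(4\Lambda)$ to~\eqref{c:short}.
\item $e_{\ell,i}$ sends at most $1-1/(10\Lambda)$ to~\eqref{c:long}, and a number within $\nu$ of
$1/2$ to~\eqref{c:short}.
\item $d_v$ sends at most $2/3$ to~\eqref{c:top}.
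\end{enumerate}
The initial messages satisfy (ii)--(iv), and $g$ is updated first. By (iv), $W_g(1)\ge1/3$. Each of
the $M$ extra variables always sends $1/2$ and so halves $W_g(0)$. Hence an update of $g$ gives (i).

By (iii), removing one clause~\eqref{c:short} divides the odds of $\ell$ by at most $3$, so a safe
update of $v$ gives (ii). Also by (iii), each $\zeta$ sent by the clauses~\eqref{c:long} of $v$ is
at most $(1-1/(10\Lambda))^{M'-1}\le\nu$. With (i), this shows that an update of $d_v$ gives (iv),
and that an update of $e_{\ell,i}$ gives the second part of (iii). Without~\eqref{c:long}, the odds
of $e_{\ell,i}$ are at least $(1-\nu)/(4\Lambda)$ by (i) and (ii), which gives the first part.

By (i), each clause~\eqref{c:F} or~\eqref{c:aux} changes the log-odds of its variables other than
$g$ by $O(\nu)$. By (iii), the clauses~\eqref{c:short} multiply each of $W_v(0)$ and $W_v(1)$ by
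$2^{-M'}e^{O(M'\nu)}$.
\end{proof}

\begin{proposition}[Delay lines supply the damping]\label{prop:sim}
Let $\gamma\le cA^{-5}$ for a small absolute constant $c$, and define
\[
 \theta_1=0,\qquad \theta_{t+1}=(1-\gamma)\theta_t+\gamma\nabla\Psi(p_t).
\]
If the run is safe in the sweeps before $t$, then every free $v\in X$ satisfies
\begin{equation}\label{eq:sim}
 |\logit p_{t,v}-h_v-\theta_{t,v}|\le\sqrt\gamma .
\end{equation}
For $t\ge2$, the same bound holds with $p_{t,v}$ replaced by the belief of $v$ at the end of sweep
$t-1$.
\end{proposition}

\begin{proof}
Consider one gadget, and at first ignore the clauses~\eqref{c:aux} on its new variables. Let
$\tilde p_{s,j}$ be the probability whose odds are twice the odds of $\ell_j$ in the message that it
sends to $\ell_j\vee\neg b_{j,1}$ in sweep $s$. The factor $2$ undoes the pendant on $\neg\ell_j$.

\emph{Outwards.} Suppose that $b_{j,i-1}$ has odds $o$ without its pendant and without the clause
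leading to $b_{j,i}$. That clause then gives $b_{j,i}$ the odds $o/(2+o)$, so the probability is
halved. The order of the variables lets this pass along the whole leg within one sweep. Hence, in
sweep $s$, leg $j$ multiplies the odds of $z$ by $2^{-L}\tilde p_{s,j}$. The centre then sends into
leg $j$ the odds $2^Ly$, where
\[
 y=\kappa\prod_{j'\ne j}\tilde p_{s,j'}\le\kappa .
\]

\emph{Inwards.} If $b'$ sends the odds $o$ to the clause $b\vee\neg b'$, the clause multiplies the
odds of $b$ by $1+o$. So $b_{j,L}$ sends inwards the odds $1+2^Ly$, and, counting the pendants,
$b_{j,i}$ sends $1+2^iy$. Each of these steps goes against the order and takes one sweep. Thus in
sweep $s+L+1$ the leg, with the pendant on $\neg\ell_j$, multiplies the odds of $\ell_j$ by $1+y$.

\emph{Start and decisions.} The initial inward messages of the $b_{j,i}$ correspond to $y=0$. The
initial message of $z$ corresponds to $y=2^{-L}\le\kappa$, and arrives in sweep $L+1$. If $\ell_j$
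is set to true, the computation continues with $\tilde p_{s,j}=1$. If it is set to false, then $z$
is set to $0$, and the other legs continue as with $\tilde p_{s,j}=0$, except that the last message
of $z$ is lost.

\emph{The switch.} Across a binary clause, the outgoing log-odds are a $1$-Lipschitz function of
the incoming ones. The factor that a leg returns is computed from at most one update of each new
variable of the gadget. By Lemma~\ref{lem:switch}, the switch therefore changes the logarithms of
all the factors at $v$ by $O(|E|^2\nu)=O(\kappa^2)$ in total. Since $y\le\kappa$ always, it also
follows that $|\tilde p_{s,j}-p_s(\ell_j)|=O(\kappa)$.

Now add $\pm\ln(1+y)$ over the legs at $v$, with the sign of the literal, and compare the sum with
\[
 \theta_{t,v}=\sum_{L=0}^{t-2}\gamma(1-\gamma)^L\,\partial_v\Psi(p_{t-1-L}).
\]
Replacing $\ln(1+y)$ by $y$ and $\tilde p$ by $p$ costs $O(A\kappa)$. Removing the rounding in the
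numbers of gadgets costs $O(A\gamma^2\ln(A/\gamma))$. The two sums then agree term by term, except
at $L<\log_2(1/\kappa)$, at $L=t-1$, and at one value of $L$ for each of the at most $n\le A$
decisions. Each exceptional value costs at most $\gamma A$. The total is at most $\sqrt\gamma$.

The end of sweep $t-1$ offers $v$ the same messages from its legs as its update in sweep $t$, and
Lemma~\ref{lem:switch} applies at both moments. This gives the last claim.
\end{proof}

For the current partial assignment, consider the face of $[0,1]^X$ on which the set variables have
their values, and on it the function
\[
 \cF(p)=\Psi(p)+H(p)+h\cdot p .
\]
An interior point of the face is \emph{$\delta$-stationary} if $|\partial_v\cF|\le\delta$ for all
free $v$. Let $\bar p_t$ be the point of the face with free coordinates $\sig(h_v+\theta_{t,v})$.

\begin{proposition}[Ascent]\label{prop:ascent}
Let $\delta\in(0,1)$, and let $\gamma$ be below a suitable inverse polynomial in $A/\delta$. There
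is $R=\poly(A,1/\delta,1/\gamma)$ with the following property. If a safe run has set no variable
during the $R$ sweeps before sweep $t$, then there is $t'\in[t-R,t]$ such that $\bar p_{t'}$ is
$\delta$-stationary and $\cF(\bar p_t)\ge\cF(\bar p_{t'})$.
\end{proposition}

\begin{proof}
All vectors are restricted to the free coordinates, and $O^*$ hides a factor polynomial in $A$. We
have $|\theta_s|_\infty\le A$ for all $s$. Put
$r_s=\nabla\cF(\bar p_s)=\nabla\Psi(\bar p_s)-\theta_s$. By~\eqref{eq:sim},
\[
 \theta_{s+1}=\theta_s+\gamma r_s+O^*(\gamma^{3/2}).
\]
The function $\theta\mapsto\cF(\sig(h+\theta))$ has partial derivatives $\bar p_v(1-\bar p_v)r_v$.
So its range and its second derivatives on $|\theta|_\infty\le A$ are $O^*(1)$, whatever $h$ is.
With $\xi_s=\bigl(\sum_v\bar p_{s,v}(1-\bar p_{s,v})r_{s,v}^2\bigr)^{1/2}$, Taylor's formula gives
\[
 \cF(\bar p_{s+1})-\cF(\bar p_s)\ge\gamma\xi_s^2-O^*(\gamma^{3/2}),\qquad
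 |\bar p_{s+1}-\bar p_s|_\infty\le\gamma\xi_s+O^*(\gamma^{3/2}).
\]

Let $\tau=\lceil\ln(6A/\delta)\rceil$ and $c_0=\delta^2/(36A^2\tau)$, and consider a window of
$\tau/\gamma$ sweeps. If $\sum\gamma\xi_s^2\ge c_0$ over the window, then $\cF$ gains at least
$c_0/2$. Otherwise $\sum\gamma\xi_s\le\delta/(6A)$ by the Cauchy--Schwarz inequality, so $\bar p_s$
stays within $\delta/(3A)$ of its final value. Unrolling the recursion for $\theta$ over the window
then gives, at its end,
\[
 |r|_\infty\le2Ae^{-\tau}+\delta/3+A\sqrt\gamma\le\delta .
\]
So every window gains $c_0/2$ or ends at a $\delta$-stationary point. Cut the time before $t$ into
windows, the last of which ends at $t$. At most $O^*(1/c_0)$ consecutive windows can gain. Take for
$t'$ the latest end of a window that is $\delta$-stationary.
\end{proof}

\begin{remark}[Formulas that are already encodings]\label{rem:aux}
$F$ may itself have auxiliary variables that are functions of $V$. We then leave those variables out
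of~\eqref{c:aux}. They occur only in~\eqref{c:F}, and all the arguments apply unchanged. With $D=V$,
the result is propagating if $F$ is.
\end{remark}

\section*{From circuits to polynomials}\label{sec:circuits}

Proposition~\ref{prop:ascent} only finds approximately stationary points. The polynomial must
therefore give the right answer at all of them.

\begin{definition}[Tractable potential]
A function $\Phi\colon[0,1]^n\to\mathbb{R}$ is \emph{tractable} if two conditions hold. First,
$|\Phi|$, $|\nabla\Phi|$ and the Lipschitz constant of $\nabla\Phi$ are at most a polynomial $Q$.
Second, for each $N$ we are given a Boolean circuit, of size polynomial also in $N$, that evaluates
$\Phi$ and $\nabla\Phi$ within $N^{-2}$ at the points whose coordinates are multiples of $1/N$.
\end{definition}

A \emph{network} is a list of polynomially many nodes $x_t$, each with a \emph{gate} $f_t$. The gate
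is a smooth function of at most three of $p_1,\dots,p_n,x_1,\dots,x_{t-1}$. On $[-5,5]^3$ it takes
values in $[-2,2]$, and its derivatives of each fixed order are polynomially bounded. The equations
$x_t=f_t$ define values $x^*_t(p)$. Let $\mathbf J_{ts}=|\partial f_t/\partial x_s|$, where each row
may be evaluated at its own point of $[-4,4]^3$. The network has \emph{gain} $\Gamma$ if the row and
column sums of $(I-\mathbf J)^{-1}=\sum_i\mathbf J^i$ are at most $\Gamma$ for every choice of these
points.

\begin{lemma}[A network of polynomial gain]\label{lem:net}
For tractable $\Phi$ and $\epsilon>0$, there are a network of polynomial gain and a polynomial $Q'$
such that $Q'x^*_{\out}$ and its gradient are within $\epsilon$ of $\Phi$ and $\nabla\Phi$ on
$[0,1]^n$. Here $x_{\out}$ is the last node.
\end{lemma}

\begin{proof}
Fix a smooth non-decreasing $\chi$ that is $0$ up to $-1/2$ and $1$ from $1/2$ on. Every gate below
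is followed by a fixed smooth $1$-Lipschitz map into $[-2,2]$ that is the identity on $[-3/2,3/2]$.
This does not alter the values $x^*_t$. Truth values are $\pm1$. Let $N$ be large, and for
$0\le k\le n$ let \emph{grid $k$} consist of the points $j/N\in[0,1]$ with $j\equiv k\pmod{n+1}$.
There are four stages.

\emph{Stage 1.} For each $i$ and $0\le j\le N$, compute two smooth functions of $Np_i-j$ with values
in $[-1,1]$. The \emph{bit} is the sign of $Np_i-j$ when $|Np_i-j|\ge1/8$. The \emph{guard} is $-1$
when $|Np_i-j|\le1/4$, and $1$ when $|Np_i-j|\ge1/2$.

\emph{Stage 2.} For each $k$, compute the minimum $m_k$ of the guards of grid $k$. When the bits of
grid $k$ are the true signs, they determine a point of the cube within $(n+1)/N$ of $p$ in each
coordinate, whose coordinates are multiples of $1/N$. From these bits, a Boolean circuit computes the
binary digits of an approximate tangent plane $\Phi_k$ of $\Phi$ at that point. Then
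\begin{equation}\label{eq:tangent}
 |\Phi_k(p)-\Phi(p)|\le\poly(n,Q)/N^2,\qquad |\nabla\Phi_k-\nabla\Phi(p)|\le\poly(n,Q)/N .
\end{equation}
Build the whole stage from constants, negations $-a$ and smoothed minima
$\frac12\bigl(a+b-\sqrt{(a-b)^2+\varsigma^2}\bigr)$. The two partial derivatives of a smoothed
minimum are non-negative and add up to $1$, and it is within $\varsigma$ of the minimum. Errors
therefore grow at most linearly with the depth. Choose $\varsigma$ so that they stay below $1/4$.

\emph{Stage 3.} Compute $\Phi_k(p)/Q'$ by a chain of gates $x\mapsto x+\chi(o)\,\alpha(p_i)$, one
for each digit $o$, with $\alpha$ affine. Take $Q'$ so that all partial sums lie in $[-1,1]$.

\emph{Stage 4.} Starting from $0$, apply $x\mapsto\chi(m_k)\Phi_k/Q'+(1-\chi(m_k))x$ for
$k=0,\dots,n$. Thus
\[
 Q'x^*_{\out}=\sum_kw_k\Phi_k,\qquad w_k=\chi(m_k)\prod_{k'>k}\bigl(1-\chi(m_{k'})\bigr).
\]

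Each $p_i$ has $|Np_i-j|<1/2$ for at most one $j$, and there are $n+1$ grids. So some grid has all
its guards equal to $1$, and $\sum_kw_k=1$ everywhere. If $m_k<-1/2$, then $w_k$ vanishes near $p$.
Otherwise no guard of grid $k$ is $-1$. Its bits are then the true signs near $p$, and Stage~3
computes there one fixed affine function that satisfies~\eqref{eq:tangent}. Each $m_k$ is
$O(N)$-Lipschitz in the maximum norm, so $|\nabla w_k|\le\poly(n)N$. Hence
$\sum_kw_k(\Phi_k-\Phi)$ and its gradient are at most $\poly(n,Q)/N$, which is at most $\epsilon$
for a polynomial $N$.

For the gain, split $\mathbf J$ into the part $\mathbf J_0$ within stages and the part between
stages. The rows of $\mathbf J_0$ sum to at most $1$, so those of $(I-\mathbf J_0)^{-1}$ sum to at
most the number of nodes. The other part has polynomial entries, and a path changes stage at most
three times.
\end{proof}

\begin{lemma}[Functions of one variable]\label{lem:ridge}
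Let $\phi$ and its first three derivatives be polynomially bounded on $\mathbb{R}$, let $U$ be
polynomial, and let $\epsilon>0$. On $[-U,U]$, $\phi$ is within $\epsilon$, in value and derivative,
of a quadratic plus a sum $\sum_j\ln(1+e^{c(s-b_j)})$. The number of terms and all coefficients are
polynomial.
\end{lemma}

\begin{proof}
For large $c$, the function $G(b)=(c^4b+\phi'(b))/c$ has $G'\ge c^3/2$. Let the $b_j$ be the points
of $[-U-1,U+1]$ at which $G$ is an integer. With the density $\varrho(s)=c\,\sig'(cs)$, the
derivative of the sum is
\[
 c\int\#\{j:b_j\le b\}\,\varrho(s-b)\,db
 =\text{constant}+c\int\lfloor G(b)\rfloor\,\varrho(s-b)\,db+O\bigl(\poly(c)\,e^{-c}\bigr).
\]
Write $\lfloor G\rfloor=G-\frac12-\psi(G)$, where the sawtooth $\psi$ has a bounded primitive. The
term $G$ contributes $c^4s+\phi'(s)+O(\|\phi''\|_\infty/c)$. Integrating by parts, the sawtooth
contributes at most a constant times
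\[
 c\int\Bigl|\frac{d}{db}\,\frac{\varrho(s-b)}{G'(b)}\Bigr|\,db
 =O\bigl(1/c+\|\phi'''\|_\infty/c^6\bigr).
\]
For a polynomial $c$, the derivative of the sum is thus within $\epsilon/(U+1)$ of $\phi'$ plus an
affine function. Integrate from $0$.
\end{proof}

\begin{proposition}[No spurious stationary points]\label{prop:land}
For tractable $\Phi$ and $\epsilon>0$, there are a quadratic polynomial $\Psi_0(p,y)$ of polynomial
size and an inverse polynomial $\delta\le\epsilon$ such that $G=\Psi_0(p,y)+H(y)$ has the following
properties for every $p\in[0,1]^n$.
\begin{enumerate}[label=(\alph*)]
\item If $|\nabla_yG(p,y)|_\infty\le\delta$, then $|G(p,y)-\Phi(p)|\le\epsilon$ and
$|\nabla_pG(p,y)-\nabla\Phi(p)|_\infty\le\epsilon$.
\item $G(p,y)\le\Phi(p)+\epsilon$ for all $y$ in the unit cube.
\end{enumerate}
$\Psi_0$ can be computed in polynomial time from the circuits for $\Phi$.
\end{proposition}

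\begin{proof}
Because of the entropy, the maximum of $G$ over $y$ is attained in the interior. So (b) follows
from (a). For $\eta>0$ put
\[
 H_\eta(s)=-(s+\eta)\ln(s+\eta)-(1-s+\eta)\ln(1-s+\eta),\qquad \Delta_\eta=H-H_\eta .
\]
The function $\Delta_\eta$ is concave and symmetric about $1/2$. It is $O(\eta\ln(1/\eta))$ on
$[0,1]$, and its derivative is $O(\eta)$ on $[1/8,7/8]$.

\emph{Penalties.} Take the network of Lemma~\ref{lem:net} with accuracy $\epsilon/3$, and write
$x_t=8y_t-4$ with $y_t\in[0,1]$. Define
\[
 P(p,y)=Q'x_{\out}-\frac\beta2\sum_t(x_t-f_t)^2-\sum_tH_\eta(y_t),\qquad G_1=P+H(y).
\]
Suppose that $|\nabla_yG_1|_\infty\le\delta_1$, and put $\lambda_t=\beta(x_t-f_t)$. Differentiating
in $x_t$ gives
\begin{equation}\label{eq:back}
 \lambda_t-\tfrac18\Delta_\eta'(y_t)
 =\sum_{s>t}\lambda_s\frac{\partial f_s}{\partial x_t}+Q'\,\mathbf 1\{t=\out\}+O(\delta_1).
\end{equation}
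If $|x_t|>3$, the two terms on the left both have the sign of $x_t$. If $|x_t|\le3$, the second is
$O(\eta)$. In both cases $|\lambda_t|\le\sum_s\mathbf J_{st}|\lambda_s|+Q'+1$ for small $\eta$ and
$\delta_1$, and so $|\lambda_t|\le\Gamma(Q'+1)$.

Let $O^*$ now hide polynomial factors that do not depend on $\beta$, $\eta$ or $\delta_1$. We have
shown that $x_t-f_t=O^*(1/\beta)$. For large $\beta$ this gives $|x_t|\le3$ for all $t$. By the mean
value theorem and the bound on the gain, it also gives $x-x^*(p)=O^*(1/\beta)$. Let $\lambda^*$
solve~\eqref{eq:back} with the derivatives taken at $x^*(p)$, and without the terms in
$\Delta'_\eta$ and $\delta_1$. The bound on the gain gives
$\lambda-\lambda^*=O^*(1/\beta+\eta+\delta_1)$. Finally,
\[
 G_1=Q'x_{\out}-\sum_t\frac{\lambda_t^2}{2\beta}+\sum_t\Delta_\eta(y_t),\qquad
 \nabla_pG_1=\sum_t\lambda_t\nabla_pf_t,
\]
while the chain rule gives $Q'\nabla x^*_{\out}=\sum_t\lambda_t^*\nabla_pf_t$, evaluated at
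$x^*(p)$. So there are polynomial $\beta$, $1/\eta$ and $1/\delta_1$, with $\delta_1\le\epsilon/3$,
for which $G_1$ and $\nabla_pG_1$ are within $2\epsilon/3$ of $\Phi$ and $\nabla\Phi$.

\emph{Reduction to degree two.} $P$ is a sum of polynomially many smooth functions of at most four
variables. Cut each of them off smoothly within $\eta/2$ of its unit cube, and extend it
periodically. Its derivatives of order up to $10$ are polynomially bounded. So polynomially many
terms of its Fourier series approximate it, in value and gradient, within any inverse polynomial.
Each term is a cosine of an affine form, to which Lemma~\ref{lem:ridge} applies. Hence $P$ and its
partial derivatives are within $\delta_1/3$ of those of
\[
 \tilde P=P_2+\sum_i\ln(1+e^{s_i}),
\]
where $P_2$ is quadratic, the $s_i$ are affine in $(p,y)$, and the total size is polynomial.

Now $\ln(1+e^{s})$ is the maximum of $y's+H(y')$ over $y'\in[0,1]$. Put
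$\Psi_0=P_2+\sum_iy'_is_i$, and count the $y'_i$ among the hidden coordinates. If
$|\partial G/\partial y'_i|=|s_i-\logit y'_i|\le\delta$, then $y'_i$ is within $\delta$ of
$\sig(s_i)$, and $y'_is_i+H(y'_i)$ is within $\delta$ of its maximum. For a small inverse polynomial
$\delta\le\delta_1/3$, the hypothesis of (a) therefore puts $G$ and its derivatives in $p$ and in
the $y_t$ within $2\delta_1/3$ of those of $G_1$. In particular $|\nabla_yG_1|_\infty\le\delta_1$,
and (a) follows.

All coefficients are needed only within an inverse polynomial. They are found by numerical
integration in at most four dimensions and by bisection.
\end{proof}

We shall use the two halves together as follows. Apply Proposition~\ref{prop:land} with accuracy
$\epsilon_1$, and make its hidden coordinates auxiliary main variables. Build $E$ for
$\Psi=\Psi_0+\Upsilon$, where $\Upsilon$ is a polynomial in the primary coordinates. On the current
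face of $[0,1]^V$, put
\[
 f(p)=\Phi(p)+\Upsilon(p)+H(p)+h\cdot p .
\]
Suppose that a safe run has made at least $R$ sweeps since its start or its last decision. Let
$\bar p$ and $p^\circ$ be the primary parts of the points $\bar p_t$ and $\bar p_{t'}$ of
Proposition~\ref{prop:ascent}. The primary beliefs are within $\sqrt\gamma$ of $\bar p$. Part (a) at
$\bar p_{t'}$ and part (b) at $\bar p_t$ give
\begin{equation}\label{eq:use}
 |\nabla f(p^\circ)|_\infty\le2\epsilon_1,\qquad f(\bar p)\ge f(p^\circ)-2\epsilon_1,
\end{equation}
with the gradient taken along the face.

\section*{Any estimator as belief propagation}\label{sec:universal}

\begin{theorem}[Prescribed beliefs]\label{thm:universal}
Suppose we are given $F$, a number $\epsilon\in(0,1/2]$, and a Boolean circuit that maps each
partial assignment $\rho$ of $V$ to numbers $q_v(\rho)\in[0,1]$, one for each free $v$. In
polynomial time one can compute a propagating encoding $E$ of $F$ and a polynomial $R$ with the
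following property. In every run of the belief-propagation trial, all primary variables are drawn
from their beliefs. At each decision, the belief of every free $v\in V$ is within $\epsilon$ of
$q_v(\rho)$, where $\rho$ is the current assignment of primary variables.
\end{theorem}

\begin{proof}
Put $\eta=\epsilon/2$. Clip every $q_v(\rho)$ to $[\eta,1-\eta]$; it is enough to come within
$\epsilon/2$ of the clipped values. For $p\in[0,1]^V$, let $\rho(p)$ round the coordinates that are
within $\eta/8$ of $0$ or $1$, and leave the others free. Let $\omega\colon[0,1]\to[0,1]$ be a smooth
function with polynomially bounded derivatives. We require it to be $1$ at $0$, at $1$ and on
$I=[\eta/4,1-\eta/4]$, and to be $0$ within $\eta/32$ of the two rounding thresholds. Then
\[
 \Phi(p)=\Bigl(\prod_{v\in V}\omega(p_v)\Bigr)\sum_{v\text{ free in }\rho(p)}p_v\logit q_v(\rho(p))
\]
is tractable. Take $\Psi_0$ from Proposition~\ref{prop:land}, with accuracy
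$\epsilon_1=\epsilon^2/(40n)$.

\emph{A barrier.} For $k\ge4$ let $\Omega=(1-\eta/2)^{-k}$ and $\upsilon(s)=-\Omega(s^k+(1-s)^k)$.
This function is concave, and its derivative points towards $1/2$. We have
\begin{itemize}[nosep]
\item $|\upsilon|,|\upsilon'|\le2k/\Omega$ on $[\eta,1-\eta]$;
\item $|\upsilon|,|\upsilon'|\ge\sqrt\Omega$ outside $I$;
\item $|\upsilon'|\ge\Omega$ within $1/(2k)$ of $0$ or $1$.
\end{itemize}
Choose the least $k\ge4$ such that $2k/\Omega\le\epsilon_1$, $\sqrt\Omega\ge2Q+3n+1$, and $\Omega$
exceeds every $|\partial_v\Psi_0|$ on the cube. Both $k$ and $\Omega$ are polynomial. Build $E$ with
$\Upsilon=\sum_{v\in V}\upsilon(p_v)$, $D=V$ and $\Lambda=41k$. Take $\gamma\le\epsilon^2/16$ small
enough for Propositions~\ref{prop:sim} and~\ref{prop:ascent}. By Lemma~\ref{lem:sol}, $E$ is
propagating and every primary variable is a decision.

\emph{Every run is safe.} We show by induction that $|\theta_{t,v}|\le\ln(2k)+2$ for free $v\in V$.
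By~\eqref{eq:sim}, this bound puts the odds of $v$ in sweep $t$ in $[1/\Lambda,\Lambda]$. One step
moves $\theta_{t,v}$ by at most $2\gamma A\le1$. If $\theta_{t,v}\ge\ln(2k)+1$, then
$p_{t,v}\ge1-1/(2k)$, so $\partial_v\Psi(p_t)<0$ and $\theta_{t,v}$ decreases. The negative side is
symmetric.

\emph{Accuracy.} Fix a decision and put $q=q(\rho)$. Drop from $f$ the constant terms
$\upsilon(p_v)$ of the set variables. Call the \emph{box} the part of the face where all free
coordinates lie in $I$. On the box, $\Phi=\sum_vp_v\logit q_v$, with the sum over free $v$. So there
$f$ is $4$-strongly concave, and $|\nabla f(q)|_\infty\le\epsilon_1$. Outside the box, the barrier
gives $|\nabla f|_\infty>1$ and $f<f(q)-1$.

By~\eqref{eq:use}, $p^\circ$ lies in the box. Concavity then gives
$f(\bar p)\ge f(q)-4n\epsilon_1$, so $\bar p$ lies in the box too. Strong concavity gives
$f(\bar p)\le f(q)+n\epsilon_1-2|\bar p-q|_2^2$. Hence $|\bar p-q|_2\le\epsilon/4$, and the beliefs
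are within $\sqrt\gamma\le\epsilon/4$ of $\bar p$.
\end{proof}

A general trial may also use its order, its seed and its history. These can be averaged out without
raising the cost.

\begin{corollary}[Belief propagation matches every trial]\label{cor:cost}
For every polynomial-time trial $T$ there is a randomised polynomial-time algorithm that maps $F$
and $\epsilon\in(0,1)$ to a propagating encoding $E$ and a polynomial $R$ such that, with
probability at least $1-2^{-n}$,
\[
 K_{\mathrm{BP}}(E,R)\le K_T(F)+\epsilon .
\]
\end{corollary}

\begin{proof}
Given $\rho$ and a free $v$, draw a seed and a uniform permutation of $V$. Form the order that lists
the domain of $\rho$, then $v$, then the rest, with each part sorted by the permutation. Replay $T$
in this order with the values of $\rho$. Record the probability that it then gives to $v=1$, or
$1/2$ if the replay meets a contradiction. Let $\bar q_v(\rho)$ be the expectation of this number.

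In the definition of $K_T(F)$, condition on the next variable $v$ and on the assignment $\rho$ that
precedes it. This fixes $\mu_v$, and leaves the order and the seed with the law just described.
Since $\KL$ is convex in its second argument, the estimates $\bar q$ cost at most $K_T(F)$.

Let $\eta=\epsilon/(8n)$. Draw $O(n/\eta^2)$ permutations and seeds once, and let
$\tilde q_v(\rho)$ be the average of the recorded numbers. By Hoeffding's inequality, with
probability at least $1-2^{-n}$ we have $|\tilde q-\bar q|\le\eta$ for all of the at most $n3^n$
pairs $(\rho,v)$. Apply Theorem~\ref{thm:universal} with accuracy $\eta$ to
$q=2\eta+(1-4\eta)\tilde q$. Each belief then gives each value at least $1-4\eta$ times the
probability that $\bar q$ gives it. The $n$ decisions add at most $-n\log_2(1-4\eta)\le\epsilon$
bits.
\end{proof}

\begin{remark}[Timetables and random 3-SAT]
By Remark~\ref{rem:aux}, the corollary covers the estimator of~\cite{Dia26} that works on events and
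slots. So its advantage in cost disappears under a suitable encoding. Dias also conjectures that
some trial has $K=O(\log n)$ in probability on random 3-SAT below the
threshold~\cite[Conjecture~16]{Dia26}. If any trial does, then so does belief propagation after
re-encoding. If $\mathrm{NP}=\mathrm{RP}$, some trial has $K=O(\log n)$ on all satisfiable 3-CNF
formulas~\cite[Proposition~18]{Dia26}. So a superpolynomial lower bound for guided decimation on
3-SAT that survives all polynomial-time re-encodings would prove $\mathrm{NP}\ne\mathrm{RP}$.
\end{remark}

\section*{A constraint in an external field}\label{sec:fields}

A constraint inside a larger model receives messages from the rest of the model, and these act as
external fields. Put
\[
 Z(h)=\sum_{\sigma\in\Sol(F)}e^{h\cdot\sigma},\qquad \mu(h)=\nabla\ln Z(h).
\]
Then $\mu(h)$ lists the exact marginals, which belief propagation returns when the whole constraint
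is a single factor. We now ask for one encoding, chosen before $h$, that does the same.

\begin{theorem}[Accurate encodings and approximate counting]\label{thm:fields}
For a family of satisfiable formulas, the following are equivalent. In both, $F$ ranges over the
family, $B\ge1$, $\epsilon\in(0,1)$, and polynomial means $\poly(n,|F|,B,1/\epsilon)$.
\begin{enumerate}[label=(\alph*)]
\item A Boolean circuit of polynomial size computes $\ln Z(h)$ within $\epsilon$, from a binary
approximation of $h$, for all $h\in[-B,B]^V$.
\item There are an encoding $E$ of polynomial size and a polynomial $R$ such that, for all
$h\in[-B,B]^V$ and all $t\ge R$, the primary beliefs after $t$ sweeps from $u\equiv1/2$ are within
$\epsilon$ of $\mu(h)$.
\end{enumerate}
Under (a), $E$ can be computed in polynomial time from the circuits. For each $h\in[-B,B]^V$ it also
has a proper fixed point whose primary beliefs are within $\epsilon$ of $\mu(h)$.
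\end{theorem}

\begin{proof}
\emph{From (a) to (b).} For a small $\alpha>0$, put
\[
 L(\theta)=\ln Z(\theta)+\tfrac\alpha2|\theta|_2^2,\qquad
 S(p)=\min_{\theta\in\mathbb{R}^V}\bigl(L(\theta)-\theta\cdot p\bigr).
\]
The Hessian of $L$ lies between $\alpha$ and $n+1$ times the identity. So $S$ is
$1/(n+1)$-strongly concave, and $\nabla S$, which is minus the minimiser, is $1/\alpha$-Lipschitz.
For $p$ in the cube the minimiser has $|\theta|_\infty\le1/\alpha$. Gradient descent finds it within
any inverse polynomial in polynomially many steps, with gradients taken from (a) by finite
differences. Hence $\Phi=S-\sum_vH_\eta(p_v)$ is tractable when $1/\alpha$ and $1/\eta$ are
polynomial.

Build $E$ with $\Upsilon=0$, $\Lambda=3$ and $D=\{v_0\}$, where $v_0$ is a new main variable that
does not occur in $\Psi$. Then $\theta_{t,v_0}=0$, so by induction and~\eqref{eq:sim} every run is
safe. The function in~\eqref{eq:use} is
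\[
 f(p)=S(p)+h\cdot p+\sum_v\Delta_\eta(p_v).
\]
It is concave, so $f(\bar p)\ge f(\mu(h))-4n\epsilon_1$. Over $\mathbb{R}^V$, the function
$S(p)+h\cdot p$ is largest at $p^*=\nabla L(h)=\mu(h)+\alpha h$. Its value at $\mu(h)$ is lower by at
most $\alpha|h|_2^2/2$. Strong concavity now gives
\[
 \frac{|\bar p-p^*|_2^2}{2(n+1)}\le\frac{\alpha nB^2}{2}+2n\|\Delta_\eta\|_\infty+4n\epsilon_1 .
\]
Suitable inverse polynomials $\alpha$, $\eta$, $\epsilon_1$ and $\gamma$ give (b).

\emph{The fixed point.} Consider the messages that satisfy (i)--(iv) in the proof of
Lemma~\ref{lem:switch}, with the $M$ extra variables sending $1/2$. In each gadget, require also the
following bounds on the odds that variables send to its clauses: at most $1$ from the new variable
of a pendant, at most $2^{kL}$ from $z$ into a leg, and at most $2^{kL}+L+1-i$ inwards from
$b_{j,i}$. These conditions define a product of closed intervals, and every update preserves it. On
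this set $W_g(1)>0$, and $W_w(0)>0$ for all $w\ne g$, so a sweep is continuous. By Brouwer's theorem
it has a fixed point, which is proper.

At this point the messages do not depend on time, and the computation in
Proposition~\ref{prop:sim} gives $|\logit p-h-\nabla\Psi(p)|_\infty\le\sqrt\gamma$. For
$\gamma\le\delta^2$ the beliefs are thus $\delta$-stationary. So~\eqref{eq:use} holds with both
$\bar p$ and $p^\circ$ equal to the primary beliefs, and the bound above applies.

\emph{From (b) to (a).} During $R$ sweeps, which weights vanish and which messages are $0$ or $1$
does not depend on $h$. This pattern can be built into a circuit. Store the other messages as
log-odds. The function $\ln(1-\prod_wu_w)$ is $1$-Lipschitz in each $\logit u_w$. It can be computed
from logarithms without cancellation, since $1-\prod_wu_w=\sum_w(1-u_w)\prod_{w'<w}u_{w'}$. Each of
the polynomially many updates thus enlarges magnitudes and errors by a factor $O(|E|)$ at most, and
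polynomially many bits suffice. So circuits of polynomial size approximate $\mu$. Finally,
$\ln Z(h)=\ln Z(0)+\int_0^1h\cdot\mu(sh)\,ds$. Build in $\ln Z(0)$, and replace the integral by a
sum with polynomially many terms.
\end{proof}

Cardinality constraints satisfy (a) by dynamic programming. The next example separates belief
propagation from unit propagation.

\begin{corollary}[AllDifferent]\label{cor:alldiff}
The constraint that a $k\times k$ Boolean matrix is a permutation matrix satisfies
Theorem~\ref{thm:fields}(b). In particular, it has one encoding of size $\poly(k)$ on which
$\poly(k)$ sweeps decide whether a bipartite graph, given through the fields, has a perfect
matching.
\end{corollary}

\begin{proof}
$Z(h)$ is the permanent of the matrix $(e^{h_{ij}})$. The permanent of a non-negative matrix has a
fully polynomial randomised approximation scheme~\cite{JSV04}. Amplifying it and fixing its
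coins~\cite{Adl78} gives (a). Take $B=\ln(4k\cdot k!)$ and $\epsilon=1/(5k^2)$, and put the field
$0$ on the edges of the graph and $-B$ on the other pairs. The marginals of the other pairs sum to
at most $1/4$ if there is a perfect matching, and to at least $1$ if there is none. Their beliefs
give this sum within $1/5$.
\end{proof}

Unit propagation on an encoding of polynomial size cannot decide this when the missing edges are
set to false~\cite[Corollary~4]{BKNW09}.

The size in Theorem~\ref{thm:fields} is polynomial in $B$, and this cannot be improved to a
polynomial in $\log B$ if an accurate fixed point is wanted. Take the constraint that at most one of
three variables is true, with the field $B$ on each. The exact marginals are $1/(3+e^{-B})$.

\begin{theorem}[The size must grow with the field]\label{thm:lower}
Let $B\ge2$, and let $E$ be any CNF formula with the field $B$ on three of its variables and no
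other field. If $E$ has a proper fixed point at which these three beliefs are within $1/15$ of
$1/(3+e^{-B})$, then $|E|\ge B/6$.
\end{theorem}

\begin{proof}
Let $p_v$ be the beliefs. For a clause $a$, put $z_a=1-\prod_{v\in a}u_{v\to a}$, and let $q_{a,v}$
be the belief that the literal of $v$ in $a$ is true. The factor of $a$ multiplies $W_v(0)+W_v(1)$
by $z_a$. So $z_a>0$ and $q_{a,v}=(1-u_{v\to a})/z_a$. When $0<p_v<1$, it follows that
$1-\zeta_{a\to v}=z_a(1-q_{a,v})/(1-z_aq_{a,v})$, and hence
\begin{equation}\label{eq:fix}
 \logit p_v=h_v+\sum_{a\ni v}\pm\Bigl(\ln\frac1{z_a}+c_{a,v}\Bigr),\qquad
 0\le c_{a,v}\le\ln\frac1{1-q_{a,v}},
\end{equation}
with the sign of the literal of $v$ in $a$.

Put $x_a=\sum_{v\in a}q_{a,v}-1$, which is non-negative by the union bound. From
\[
 z_a=1-\prod_{v\in a}(1-z_aq_{a,v})\ge1-e^{-z_a(1+x_a)}\ge\frac{z_a(1+x_a)}{1+z_a(1+x_a)}
\]
we get $z_a\ge x_a/(1+x_a)$. Therefore $x_a\ln(1/z_a)\le1$.

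Let $\phi(q)=\min\{1,\max\{0,2q-\frac12\}\}-q$. This function vanishes at $0$ and $1$, and it
satisfies $\phi(1-q)=-\phi(q)$, $\phi(q)\le1-q$ and $\phi(q)\logit q\ge0$. Consider the sum of
$q_{a,v}+\phi(q_{a,v})$ over $v\in a$. It is at most $1$ if at most one term is positive, and at
most $2(1+x_a)-1$ otherwise. In both cases $\sum_{v\in a}\phi(q_{a,v})\le x_a$.

Multiply~\eqref{eq:fix} by $\phi(p_v)$, and add over the variables with $0<p_v<1$. Since
$\phi(q_{a,v})c_{a,v}\le1/e$, we obtain
\[
 -\sum_vh_v\phi(p_v)\le\sum_ax_a\ln\frac1{z_a}+\frac{|E|}e\le\Bigl(1+\frac1e\Bigr)|E| .
\]
The three beliefs lie in $[1/4,5/12]$, where $\phi\le-1/12$. So the left side is at least $B/4$.
\end{proof}

In particular, no single encoding of this constraint, of any size, has exact proper fixed points in
all fields.

\section*{Conclusion and future work}\label{sec:future}

\emph{Findings.} On encodings of polynomial size, unit propagation has the power of monotone
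circuits, and belief propagation has the power of general ones. It can reproduce any efficient
estimator along a decimation. It can also reproduce the marginals of any approximately countable
constraint in all fields of polynomial strength. A failure of belief propagation that an efficient
estimator avoids can therefore be repaired in the encoding. What clauses cannot do is hold an
accurate fixed point against fields much larger than their total size.

\emph{Further work on the encodings.} The least size of an accurate encoding of a cardinality
constraint is open, and a small one would be of practical use. The encodings of
Theorem~\ref{thm:fields} are not propagating, and we do not know whether they can be made so at a
size polynomial in $B$. It is also open which constraints have encodings on which the beliefs of the
auxiliary variables are accurate as well.

\emph{Further work on the dynamics.} Our delay lines use a chosen update order, and we do not
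exclude inaccurate fixed points that other initial messages might reach.
Theorem~\ref{thm:lower} concerns fixed points only. It leaves open whether messages that never
settle can keep the primary beliefs accurate in much stronger fields.

\end{document}
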